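# Beyond Five Architectures: Homomorphism Expressivity for Minor-Closed Pattern Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homomorphism expressivity of a graph neural network (GNN) is the family of patterns whose homomorphism counts it determines. Zhang et al. (2024) found this family for five architectures by means of nested ear decompositions (NEDs). We strengthen their theorem in two ways. First, *every* minor-closed, union-closed family of graphs with a strong NED is the homomorphism expressivity of a GNN. So is every minor-closed, union-closed family of graphs with a NED that is closed under gluing at a vertex. This proves the strong Roberson conjecture, which is false in general, for all these families. Second, for these families and for all five original architectures, each uncountable pattern $F$ has a counterexample on $\mathrm{chr}(F)+O(1)$ vertices, where $\mathrm{chr}$ is the chromatic number. This is optimal up to the additive constant, whereas the original counterexamples grow exponentially with the degrees of $F$. The main tool is a structure theorem for oddomorphisms from graphs of treewidth two.

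## 1 Introduction

What a GNN can learn about a graph is limited by what its architecture can distinguish. Zhang et al. (2024) made this limit quantitative by assigning to a model $M$ a pattern family $\mathcal F^M$. The model must carry exactly the information in the homomorphism counts from $\mathcal F^M$, and it must determine no further count. Their main theorem identifies $\mathcal F^M$ for MPNN, Subgraph GNN, Local 2-GNN, Local 2-FGNN and 2-FGNN.

The second requirement, *maximality*, is what allows models to be compared through their families. Its proof has two drawbacks. It uses a pebble game designed for each architecture, so it says nothing about other families. It also uses counterexamples with $\sum_{v\in V_F}2^{\deg(v)-1}$ vertices, so it leaves open whether a model counts many more patterns on small inputs. We therefore ask: *which families are homomorphism expressivities, and how large must an input be before the limits of a model appear?*

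A natural guess is that every family closed under minors and disjoint unions is maximal. This is the strong conjecture of Roberson (2022). Kristjánsson (2026b) refuted it, and sufficient conditions to replace it are being sought (Kristjánsson et al., 2026).

**Our contributions.**

- We prove maximality for all minor-closed, union-closed families below Local 2-GNN. Below 2-FGNN, we prove it for those that are also closed under 1-sums. Each such family is realized by an architecture (Theorem 3.3).
- We give counterexamples on $\mathrm{chr}(F)+O(1)$ vertices for these families and for all five original models (Theorem 3.6). For 2-FGNN, one pair of 50-vertex graphs serves every uncountable bipartite pattern.
- We show that an oddomorphism from a graph of treewidth two forces its target to be a minor, apart from one configuration that can actually occur (Theorem 3.4 and Proposition B.1).

**Implications.** We classify the homomorphism expressivities of complement-invariant models below Local 2-GNN. We also determine those of two Subgraph GNNs with cross-subgraph aggregation. One of them is listed as open by Zhang et al. (2024, Appendix B).

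## 2 Preliminary

**Notations.** Graphs are finite, simple and unlabeled; Remark 3.7 treats labels. We write $\delta(v)$ for the set of edges at $v$. A *1-sum* glues two graphs at one vertex. An *apex forest* is a graph that becomes a forest after deleting at most one vertex. The graph $\mathsf{Sun}$ is a triangle with a new common neighbor added for each of its three edges. The graph $\mathsf{Db}$ consists of two disjoint triangles joined by an edge.

For $Z\subset V_G$, a *$Z$-bridge* is an edge with both ends in $Z$, or a component of $G-Z$ together with its edges to $Z$.

**Homomorphisms, minors, and oddomorphisms.** The number of homomorphisms from $F$ to $G$ is $\hom(F,G)$. The family of graphs with no minor in $\mathcal B$ is $\mathrm{Ex}(\mathcal B)$. A minor-closed family has finitely many minor-minimal non-members, its *excluded minors* (Robertson & Seymour, 2004). The graphs in $\mathrm{Ex}(K_4)$ are those of treewidth at most two, and they are 3-colorable.

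Let $B$ be connected with at least one edge, and let $\varphi:F\to B$ be a homomorphism. A vertex or edge of $F$ lies *over* its image. For a subgraph $P$ of $F$, let $[P](e)\in\mathbb F_2$ be the parity of the number of edges of $P$ over $e$. For $e\in\delta(\varphi(x))$, let $d_P(x,e)\in\mathbb F_2$ be the parity of the number of those edges at $x$. Following Roberson (2022), $\varphi$ is an *oddomorphism* if:

- **(O1)** for each vertex $x$, the function $d_F(x,\cdot)$ is constant on $\delta(\varphi(x))$;
- **(O2)** $[F](e)=1$ for every $e\in E_B$.

**Graph neural networks.** A *model* $M$ assigns to each graph an isomorphism-invariant representation $\chi^M(G)$. MPNN is ordinary color refinement. The other four models repeatedly hash the color $\chi(u,v)$ of a vertex pair together with the following data.

| Model | Aggregated data |
|---|---|
| Subgraph GNN ($\mathsf{Sub}$) | $\{\!\{\chi(u,w):w\in N(v)\}\!\}$ |
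| Local 2-GNN ($\mathsf L$) | the above and $\{\!\{\chi(w,v):w\in N(u)\}\!\}$ |
| Local 2-FGNN ($\mathsf{LF}$) | $\{\!\{(\chi(w,v),\chi(u,w)):w\in N(u)\cup N(v)\}\!\}$ |
| 2-FGNN ($\mathsf F$) | $\{\!\{(\chi(w,v),\chi(u,w)):w\in V_G\}\!\}$ |

The initial color is $\mathbb I[u=v]$ for $\mathsf{Sub}$ and the isomorphism type of $(u,v)$ otherwise. Stable colors are pooled over $v$ and then over $u$.

## 3 Homomorphism Expressivity of Graph Neural Networks

### 3.1 Homomorphism expressivity

**Definition 3.1** (Zhang et al., 2024). A family $\mathcal F$ is the *homomorphism expressivity* $\mathcal F^M$ of a model $M$ if:

- **(a)** $\chi^M(G)=\chi^M(H)$ holds exactly when $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$;
- **(b)** every $F\notin\mathcal F$ has a *counterexample*: a pair $G,H$ with $\chi^M(G)=\chi^M(H)$ and $\hom(F,G)\ne\hom(F,H)$.

By Theorem 3.4 of that paper, the five models have homomorphism expressivities
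$$\mathcal F^{\mathsf{MP}}\subset\mathcal F^{\mathsf{Sub}}\subset\mathcal F^{\mathsf L}\subset\mathcal F^{\mathsf{LF}}\subset\mathcal F^{\mathsf F}.$$
Their connected members are, respectively, the trees, the connected apex forests, and the connected graphs with a strong, an almost-strong, or an arbitrary NED. Membership is read component by component, since counts multiply over components.

We use NEDs only through two equivalences from that paper (its Theorem 3.10 and Appendix C).

- A graph has a NED iff its treewidth is at most two.
- A graph has a strong NED iff it has an *alternating decomposition*. This is a rooted tree decomposition whose bags are multisets of size 2 at even depth and size 3 at odd depth. Each even bag is contained in the adjacent bags, and each odd node has exactly one child.

### 3.2 Main results

**Definition 3.2.** A nonempty family $\mathcal F$ closed under minors and disjoint unions is *admissible* if at least one of the following holds:

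- **(i)** every member has a strong NED;
- **(ii)** every member has a NED, and $\mathcal F$ is closed under 1-sums.

We put $c_{\mathcal F}=3\max_B\sum_{v\in V_B}2^{\deg(v)-1}$, where $B$ ranges over the excluded minors of $\mathcal F$.

For example, we may exclude any connected minors from $\mathcal F^{\mathsf L}$, or any 2-connected minors from $\mathcal F^{\mathsf F}$, provided the family stays nonempty.

**Theorem 3.3.** *Every admissible family $\mathcal F$ is the homomorphism expressivity of a GNN. More precisely:*

1. *There is an architecture $M_{\mathcal F}$, built from the matrix operations of 2-FGNN with finitely many channel types, that satisfies (a) for $\mathcal F$.*
2. *Every model that satisfies (a) for $\mathcal F$ also satisfies (b). Each $F\notin\mathcal F$ has a counterexample whose graphs have at most $\mathrm{chr}(F)+c_{\mathcal F}$ vertices.*

The first statement is the easy half. The second rests on the following result.

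**Theorem 3.4.** *Let $F$ have no $K_4$ minor, and suppose $F$ has an oddomorphism to a connected graph $B$. If $B$ is not a minor of $F$, then $\mathsf{Sun}$ is a minor of $F$ and some block of $B$ contains three cut vertices of $B$.*

The proof in Appendix C has three parts. Part 1 builds the architecture by restricting which channels may be added together. Part 2 attaches to each excluded minor $B$ a pair of small graphs. A pattern separates this pair only if one of its minors has an oddomorphism to $B$. Part 3 proves Theorem 3.4 by examining a smallest piece of a minimal $F$ on which the oddomorphism is not injective. That piece must contain two copies of one block of $B$, joined in series.

**Discussions with Neuen & Seppelt (2026).** Theirs is the closest earlier work. It proves maximality for all union-closed families of forests closed under topological minors. It also covers particular families with cycles, including cacti, outerplanar graphs and unions of apex forests. Its rules for apices, 1-sums and 2-sums start from a family already known to be closed under weak oddomorphisms. Theorem 3.3 needs no such starting family. For minor-closed families, it extends their result from all subfamilies of $\mathcal F^{\mathsf{MP}}$ to all subfamilies of $\mathcal F^{\mathsf L}$.

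### 3.3 Extending the size bound to all five models

**Proposition 3.5.** *The following four families are admissible:*
$$\mathcal F^{\mathsf{MP}}=\mathrm{Ex}(K_3),\quad \mathcal F^{\mathsf{Sub}}=\mathrm{Ex}(K_4,\mathsf{Sun},\mathsf{Db}),\quad \mathcal F^{\mathsf L}=\mathrm{Ex}(K_4,\mathsf{Sun}),\quad \mathcal F^{\mathsf F}=\mathrm{Ex}(K_4).$$

Local 2-FGNN needs a separate argument. Appendix D gives it and proves the proposition.

**Theorem 3.6.** *For each of the five models $M$ there is a constant $c_M$ such that every $F\notin\mathcal F^M$ has a counterexample on at most $\mathrm{chr}(F)+c_M$ vertices. One may take $c_{\mathsf{MP}}=18$, $c_{\mathsf{Sub}}=c_{\mathsf L}=90$ and $c_{\mathsf F}=48$.*

Only the additive constants can be improved, because $\hom(F,G)=0$ whenever $|V_G|<\mathrm{chr}(F)$.

**Remark 3.7.** For a vertex-labeled pattern, replace each vertex of an unlabeled counterexample by nonadjacent twins, one for each label of the pattern. Counts of patterns with these labels then equal the original unlabeled counts. Thus (b) extends to labeled graphs, with the size multiplied by the number of labels.

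## 4 Implications

### 4.1 Qualitative expressivity comparison

Call $M$ *complement-invariant* if $\chi^M(G)=\chi^M(H)$ implies $\chi^M(\overline G)=\chi^M(\overline H)$.

**Corollary 4.1.** *A nonempty family is the homomorphism expressivity of a complement-invariant model no more expressive than Local 2-GNN iff it is closed under minors and disjoint unions and contains neither $K_4$ nor $\mathsf{Sun}$.*

*Proof.* Seppelt (2024a) proved that equality of homomorphism counts from a maximal family is preserved under complements iff the family is minor-closed. Every $\mathcal F^M$ is union-closed. It lies in $\mathcal F^{\mathsf L}$ iff $M$ is no more expressive than Local 2-GNN. Now apply Theorem 3.3 and Proposition 3.5. ∎

In particular, different families of this kind always give models of different distinguishing power.

### 4.2 Cross-subgraph aggregation

Zhang et al. (2023) study two extensions of Subgraph GNN. PSWL additionally hashes $\chi(v,v)$, and GSWL additionally hashes $\{\!\{\chi(w,v):w\in V_G\}\!\}$. We use the initial colors and pooling of Subgraph GNN.

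**Corollary 4.2.** *Both models have a homomorphism expressivity.*

- *For GSWL, it consists of the graphs in which every block is an apex forest.*
- *For PSWL, it consists of the graphs in which each component has a root such that every block becomes a forest after deleting its vertex nearest to the root.*

The proof, in Appendix E, only has to check (a) and admissibility. For GSWL, maximality also follows from the 1-sum rule of Neuen & Seppelt (2026).

### 4.3 Expressivity on small graphs

Restrict the inputs to at most $n$ vertices. Patterns with $\mathrm{chr}(F)>n$ then have count zero. Among patterns with $\mathrm{chr}(F)\le n-c_M$, Theorem 3.6 shows that $M$ counts exactly those in $\mathcal F^M$, however large they are. For instance, the Fürer counterexample for $K_{t,t}$ has $t2^t$ vertices. For 2-FGNN, 50 vertices suffice for every $t\ge3$.

## 5 Conclusion

Maximality holds for every minor-closed, union-closed family up to the level of Local 2-GNN. It holds up to the level of 2-FGNN when the family is also closed under 1-sums. For a new architecture in this range, it is therefore enough to read off the patterns that its layers compute. The resulting limits appear on inputs whose size is within an additive constant of the smallest possible.

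## References

- J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- M. Čertík. Minimum orders of clique oddomorphism counterexamples. arXiv:2610.33283, 2026.
- B. Courcelle. The monadic second-order logic of graphs I. *Inform. Comput.*, 1990.
- A. Dawar, P. Dwivedi, B. Pago, T. Seppelt. Depth hierarchies for symmetric algebraic circuits. arXiv:2611.23541, 2026.
- H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- *Detecting $K_{2,t}$ minors with two homomorphism counts.* arXiv:2612.19347, 2026.
- M. Dinneen, K. Cattell, M. Fellows. Forbidden minors to graphs with small feedback sets. *Discrete Math.*, 2001.
- J. van Dobben de Bruyn, J. Marquès, D. Roberson, T. Seppelt, G. Spitzer, P. Zeman. Topological and geometric perspectives on homomorphism indistinguishability. arXiv:2610.07927, 2026.
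- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
- J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. arXiv:2503.00485, 2025.
- A. Kotlov. Spectral characterization of tree-width-two graphs. *Combinatorica*, 2000.
- A. Kristjánsson. Oddomorphisms, split-off minors, and the strong Roberson conjecture. Preprint, 2026a.
- A. Kristjánsson. Counterexamples to the strong Roberson conjecture. Preprint, 2026b.
- A. Kristjánsson, B. Moore, D. Neuen, D. Roberson, T. Seppelt, B. Young. Oddomorphing a vortex: a proof of the weak Roberson conjecture. arXiv:2612.30944, 2026.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011, 2023.
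- D. Neuen, T. Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602, 2026.
- D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
- N. Robertson, P. Seymour. Graph minors XX: Wagner's conjecture. *J. Combin. Theory B*, 2004.
- T. Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. *Inform. Comput.*, 2024a.
- T. Seppelt. An algorithmic meta theorem for homomorphism indistinguishability. arXiv:2402.08989, 2024b.
- R. Thomas. Graphs without $K_4$ and well-quasi-ordering. *J. Combin. Theory B*, 1985.
- B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. arXiv:2302.07090, 2023.
- B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. arXiv:2401.08514, 2024.
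- J. Zhou, M. Zhang. Fine-grained expressive power of Weisfeiler-Leman: a homomorphism counting perspective. arXiv:2410.03517, 2024.

# Appendix

## A More Related Work

**Characterizations and maximality.** Statements of type (a) go back to Dvořák (2010) and Dell et al. (2018). Zhou & Zhang (2024) extend them to generalized folklore algorithms, and Gai et al. (2025) treat spectral invariant GNNs. Maximality is known for bounded treewidth (Neuen, 2023) and for $K_{2,t}$-minor-free graphs (arXiv:2612.19347). The latter paper also detects a minor by two homomorphism counts.

**Borrowed techniques.** Our counterexamples modify the graphs of Cai et al. (1992) and Fürer (2001). Their analysis by linear systems is due to Roberson (2022). Complete bipartite graphs over non-edges are used to handle minors by Dawar et al. (2026). Joins and lexicographic products simulate vertex deletion and contraction in Seppelt (2024a). Parity-preserving contractions and deletions of twins appear in Roberson (2022), Neuen & Seppelt (2026) and Čertík (2026).

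## B Limitations and Open Directions

**The remaining families.** We do not settle all minor-closed, union-closed families of treewidth two. Our proof covers those that exclude $\mathsf{Sun}$, and those whose excluded minors have at most two cut vertices in each block. We also give no numerical value for $c_{\mathsf{LF}}$.

Oddomorphisms do not force minors in general (Kristjánsson, 2026a). The next example shows that they fail to do so already in treewidth two, so the remaining families need another method.

**Proposition B.1.** *Some graph $F$ of treewidth two has an oddomorphism to a connected graph $B$ that is not a minor of $F$.*

*Proof.* Let $B$ be the cycle $a,p,b,q,c,r$ with a graph $D_v$ attached by a 1-sum at each of its vertices $v$. The $D_v$ are six pairwise non-isomorphic theta graphs, each with 16 vertices and 17 edges.

Take three copies of the 6-cycle, indexed $1,2,3$. Identify $x=a_3=a_1$, $y=b_1=b_2$ and $z=c_2=c_3$, and call these vertices *hubs*. The resulting 15-vertex graph $C$ is a subdivision of $\mathsf{Sun}$. Obtain $F$ by attaching a copy of $D_v$ at each non-hub $v_i$. Dropping indices is an oddomorphism to $B$.

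Suppose $B$ is a minor of $F$. Each 2-connected $D_v$ is modeled in a single block of $F$. By counting vertices and edges, that block is a copy of $D_v$. The branch set of $v$ contains the attaching vertex of this copy, since it must touch the neighboring branch sets on the cycle. Intersecting with $C$ gives disjoint, connected, cyclically adjacent sets $Z_a,Z_p,Z_b,Z_q,Z_c,Z_r$, where $Z_v$ contains a non-hub $v_i$. In particular, $a_2\in Z_a$, $b_3\in Z_b$ and $c_1\in Z_c$.

Suppose $Z_c$ contains no hub. It then lies inside the path $y,q_1,c_1,r_1,x$. One of the connected sets $Z_q\cup Z_b$ and $Z_r\cup Z_a$ contains $x$, and the other contains $y$.

- If the first contains $y$, both sets need $z$, to reach $b_3$ and $a_2$ respectively.
- Otherwise $x\in Z_q$ and $y\in Z_r$. Both of these sets need $z$, to reach a vertex over $q$ and over $r$ respectively.

Both cases are impossible. By cyclic symmetry, each of $Z_a,Z_b,Z_c$ contains exactly one hub. Hence $(x,y,z)$ lies in $Z_c\times Z_a\times Z_b$ or in $Z_b\times Z_c\times Z_a$, and $Z_p$ is a single vertex $p_i$. Its neighborhood is $\{x,y\}$, $\{a_2,y\}$ or $\{x,b_3\}$. None of these meets both $Z_a$ and $Z_b$, a contradiction. ∎

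## C Proof of Theorems 3.3 and 3.4

### C.1 Part 1: typed networks

We combine the layers of Maron et al. (2019) with the use of recognizability in Seppelt (2024b).

A graph $P$ with two distinct roots defines a matrix $P_G$. Its $(u,v)$ entry counts the homomorphisms to $G$ that send the roots to $u,v$. Parallel composition $P\odot Q$ corresponds to the entrywise product, and series composition to the matrix product.

Start from the edge and the non-edge, whose matrices are the adjacency matrix and the all-ones matrix. The two compositions generate every graph of treewidth at most two on at least two vertices. Indeed, such a graph is a spanning subgraph of a 2-tree, and a 2-tree is two-terminal series-parallel.

Say that $P,P'$ have the same *type* if $P\odot Q\in\mathcal F\iff P'\odot Q\in\mathcal F$ for every two-rooted $Q$. The family $\mathcal F$ has finitely many excluded minors, so it is definable in monadic second-order logic. Hence there are finitely many types (Courcelle, 1990). The type of a composition depends only on the types of its factors, because either factor can be absorbed into $Q$. Taking $Q$ to be the non-edge shows that the type determines membership in $\mathcal F$. Call the types of members *accepting*.

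A network of architecture $M_{\mathcal F}$ starts with the two matrices above as typed channels. A layer may form an entrywise or matrix product of two channels, which receives the composed type. It may also form a learned linear combination of channels of one type. The readout sums the entries of each channel of accepting type. The representation $\chi^{M_{\mathcal F}}(G)$ is the collection of outputs of all such networks.

Every output is a fixed linear combination of counts $\hom(F,G)$ with $F\in\mathcal F$. Conversely, each such count with $|V_F|\ge2$ is an output, and $\hom(K_1,G)$ is determined by $\hom(2K_1,G)$. This proves Theorem 3.3(1).

### C.2 Part 2: small counterexamples

Let $B$ be connected with at least one edge. Fix $b_0\in V_B$ and $q\ge1$. For $i\in\{0,1\}$, the graph $X_i$ has the vertices $(v,s,j)$ with
$$v\in V_B,\qquad j\in[3],\qquad s\in\mathbb F_2^{\delta(v)},\qquad \sum_e s_e=i\cdot\mathbb I[v=b_0].$$
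Two vertices $(v,s,j)$ and $(v',s',j')$ are adjacent in the following cases:

- $v=v'$, $s=s'$ and $j\ne j'$;
- $vv'\in E_B$ and $s_{vv'}=s'_{vv'}$;
- $v\ne v'$ and $vv'\notin E_B$.

Finally, add $q$ vertices adjacent to one another and to everything else. Then $X_i$ has $q+3\sum_v2^{\deg(v)-1}$ vertices.

**Lemma C.1.**

1. *If $\hom(F,X_0)\ne\hom(F,X_1)$, then some minor of $F$ has an oddomorphism to $B$.*
2. *If $\mathrm{chr}(F)\le q$ and $F$ has a $B$ minor whose branch sets induce 3-colorable graphs, then $\hom(F,X_0)>\hom(F,X_1)$.*

*Proof.* Forgetting $s$ turns a homomorphism $F\to X_i$ into a proper coloring $\sigma$ with colors in $(V_B\times[3])\sqcup[q]$. Fix any such proper coloring. Delete the vertices with colors in $[q]$, and let $\psi$ be the $V_B$-coordinate on the rest. Contract every edge on which $\psi$ is constant, and delete the edges over non-edges of $B$. This gives a minor $F_\sigma$ with a homomorphism $\psi:F_\sigma\to B$.

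The homomorphisms $F\to X_i$ inducing $\sigma$ correspond to the solutions over $\mathbb F_2$ of
$$\sum_{e\in\delta(\psi(x))}s_{x,e}=i\cdot\mathbb I[\psi(x)=b_0]\quad(x\in V_{F_\sigma}),\qquad s_{x,\psi(xy)}+s_{y,\psi(xy)}=0\quad(xy\in E_{F_\sigma}).$$
For $i=0$ the system is homogeneous. For $i=1$ it has either equally many solutions or none. So $\hom(F,X_0)\ge\hom(F,X_1)$, with strict inequality iff some system is inconsistent.

A system is inconsistent iff the equations of some vertex set $O$ and some edge set $P$ sum to $0=1$. This means that $d_P(x,e)=\mathbb I[x\in O]$ for all $x,e$, and that $|O\cap\psi^{-1}(b_0)|$ is odd. The first condition is (O1) for $P$, and it makes $[P]$ constant because $B$ is connected. The second says that this constant is 1. Thus inconsistency is equivalent to $\psi$ being an oddomorphism on a subgraph of $F_\sigma$. This proves (1).

For (2), properly color the branch set of each $v$ with $\{v\}\times[3]$, and the remaining vertices with $[q]$. Then $\psi:F_\sigma\to B$ is an isomorphism, hence an oddomorphism. ∎

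*Proof of Theorem 3.3(2), given Theorem 3.4.* Let $F\notin\mathcal F$. Choose a minimal vertex set $U$ with $F[U]\notin\mathcal F$, and an excluded minor $B$ of $\mathcal F$ that is a minor of $F[U]$. The graph $B$ is connected because $\mathcal F$ is union-closed. It has an edge because $K_1\in\mathcal F$.

Each branch set is a proper subset of $U$. It therefore induces a member of $\mathcal F$ and is 3-colorable. With $q=\mathrm{chr}(F)$, Lemma C.1(2) shows that $F$ separates $X_0$ and $X_1$.

Suppose a member of $\mathcal F$ also separates them. By Lemma C.1(1), some $F'\in\mathcal F$ has an oddomorphism to $B$. Under (i), $F'$ has no $\mathsf{Sun}$ minor, by Proposition 3.5. Under (ii), $B$ has no cut vertex, since otherwise it would be a 1-sum of two members of $\mathcal F$. In either case, Theorem 3.4 makes $B$ a minor of $F'$, which is impossible. By (a), $\chi^M(X_0)=\chi^M(X_1)$. ∎

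### C.3 Part 3: from oddomorphisms to minors

A *boundary vertex* of a subgraph $P\subset F$ is a vertex of $P$ incident with an edge outside $P$. Let $P$ be connected with at least one edge.

- It is a *1-piece* with terminal $x\in V_P$ if it has no boundary vertex other than $x$.
- It is a *2-piece* with distinct terminals $x,z\in V_P$ if it has no other boundary vertex and $F-E_P$ contains an $x$–$z$ path.

**Lemma C.2.** *Let $F$ have no $K_4$ minor. Every piece $P$ with at least two edges is an edge-disjoint union $P_1\cup P_2$, where each $P_i$ is a piece or an edge, in one of three ways.*

- **Pendant:** *they share only a vertex $y$, and $P_2$ is a 1-piece with terminal $y$.*
- **Parallel:** *they share only two vertices $x,z$, and both are 2-pieces with these terminals.*
- **Series:** *they share only a vertex $y$, and $P_1,P_2,P$ are 2-pieces with terminals $(x,y)$, $(y,z)$, $(x,z)$.*

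*Proof.* Let $P$ be a 1-piece with terminal $x$. If $x$ has degree one in $P$, split at its neighbor. If $x$ is a cut vertex of $P$, split at $x$. Both splits are pendant. Otherwise an edge $xz$ lies on a cycle of $P$, and $xz$ and $P-xz$ form a parallel split.

Let $P$ be a 2-piece, and consider its $\{x,z\}$-bridges. A bridge containing only one terminal gives a pendant split. If there is no such bridge but there are several bridges, we get a parallel split.

Otherwise $xz\notin E_P$ and $P-\{x,z\}$ is connected. Two internally disjoint $x$–$z$ paths in $P$, a path between their interiors, and the outside path would form a subdivision of $K_4$. By Menger's theorem, some vertex $y$ therefore separates $x$ from $z$ in $P$. This gives a series split. ∎

Call a graph *thick between $x$ and $z$* if some $x$–$z$ path in it has an edge lying on a cycle.

**Lemma C.3.** *Suppose three subgraphs of $F$ are thick between $x,y$, between $y,z$, and between $z,x$, respectively, and each two meet only in their common terminal. Then $\mathsf{Sun}$ is a minor of $F$.*

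*Proof.* In each subgraph, the path meets some 2-connected block in a subpath with distinct ends. Take a cycle of that block through both ends, and contract the parts of the path outside the block. Then contract the cycle to a triangle, keeping the terminals distinct. The three triangles form $\mathsf{Sun}$. ∎

We now prove Theorem 3.4. After passing to a minor, we may assume that $\varphi:F\to B$ is an oddomorphism and that **no proper minor of $F$ has an oddomorphism to $B$**.

If a subgraph $P$ has no boundary vertex over $v$, summing (O1) over $\varphi^{-1}(v)$ shows that $[P]$ is constant on $\delta(v)$. So $[P]$ is constant for every component $P$ of $F$, and it equals 1 for some component. By minimality, $F$ is connected.

For $a\in V_B$, an *$a$-lobe of $B$* is an $\{a\}$-bridge, and an *$a$-lobe of $F$* is a $\varphi^{-1}(a)$-bridge. Each $a$-lobe $C$ of $F$ lies over one $a$-lobe $L$ of $B$. Since $L-a$ is connected, $[C]$ is constant on $E_L$.

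**Lemma C.4.**

1. *If an $a$-lobe $C$ of $F$ lies over $L$, then $[C]=1$ on $E_L$.*
2. *Two edges at a vertex of $\varphi^{-1}(a)$ that lie over the same $a$-lobe of $B$ belong to the same $a$-lobe of $F$.*

*Proof.* If either statement fails, there is a connected subgraph $C'$ with at least one edge, with $[C']=0$, and with all boundary vertices over $a$. For (1), take the lobe itself. For (2), given (1), take the union of the two lobes.

Contract $C'$ to a vertex $x^*$, map $x^*$ to $a$, and delete parallel edges in pairs. No loops arise, because the boundary vertices are pairwise nonadjacent. Condition (O2) is preserved, as is (O1) away from $x^*$. At $x^*$, the parity over $e\in\delta(a)$ is
$$\sum_{x\in V_{C'}\cap\varphi^{-1}(a)}d_F(x,e)-[C'](e),$$
which does not depend on $e$. So a proper minor of $F$ has an oddomorphism to $B$, a contradiction. ∎

If $\varphi$ is injective, then $F\cong B$ by (O2), and we are done. Otherwise, choose a piece $P$ with the fewest edges on which $\varphi$ is not injective. One exists, since $F$ is a 1-piece. Split $P$ by Lemma C.2. Then $\varphi$ maps each $P_i$ isomorphically onto a subgraph $A_i$ of $B$.

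By (O1), a non-boundary vertex $u$ of $P_i$ has exactly one edge over each edge at $\varphi(u)$. Hence
$$\delta(\varphi(u))\subset E_{A_i}\quad\text{for every non-boundary vertex $u$ of }P_i.\tag{1}$$
In particular, $A_i$ is a union of $Z$-bridges whenever $Z$ contains the images of the boundary vertices of $P_i$.

Choose distinct $u_1\in P_1$ and $u_2\in P_2$ with a common image $v$. By injectivity on each part, $v$ is not the image of a shared vertex.

**Step 1: the split is in series.** In a parallel split, both $A_i$ contain the $\{\varphi(x),\varphi(z)\}$-bridge through $v$. Deleting the interiors of its two copies preserves (O1) and (O2), contrary to minimality.

So the parts share one vertex $y$. Put $b=\varphi(y)$, and let $L$ be the $b$-lobe of $B$ containing $v$. A path from $u_i$ to $y$ in $P_i$ lies over $L$. By Lemma C.4(2), $u_1$ and $u_2$ are joined in $F-\varphi^{-1}(b)$. This rules out a pendant split.

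In the series split, the joining path passes through $x$ and $z$. Writing $a=\varphi(x)$ and $c=\varphi(z)$, we conclude:
$$\text{for every choice of }u_1,u_2,\text{ the vertices }v,a,c\text{ lie in one component of }B-b.\tag{2}$$

**Step 2: no vertex $m\ne b$ lies both on all $b$–$a$ paths of $A_1$ and on all $b$–$c$ paths of $A_2$.** Suppose $m$ does, and let $m_i$ be its preimage in $P_i$. The $m$-lobe $C$ of $F$ containing $y$ is then contained in $P$. It meets $\varphi^{-1}(m)$ exactly in the two vertices $m_1,m_2$. Let $L'$ be the $m$-lobe of $B$ below $C$.

By Lemma C.4(2), all edges at $m_i$ over $L'$ belong to $C$, and hence to $P_i$. There is at least one such edge, and they have distinct images. By (O1), $m_i$ has exactly one edge over each $e\in\delta(m)\cap E_{L'}$. Thus $[C](e)=1+1=0$, contradicting Lemma C.4(1).

**Step 3: both $A_i$ contain every path of $B$ between two of $a,b,c$.** Apply Step 2 with $m=a$ and with $m=c$. It shows that $a\ne c$, that $A_2$ has a $b$–$c$ path avoiding $a$, and that $A_1$ has a $b$–$a$ path avoiding $c$. Put $Z=\{a,b,c\}$. Then $A_1$ contains a $Z$-bridge $W_1$ attached to $a$ and $b$, and $A_2$ contains a $Z$-bridge $W_2$ attached to $b$ and $c$.

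We claim that $c\in A_1$ or $a\in A_2$. This is clear if $v\in\{a,c\}$. Otherwise, the $Z$-bridge through $v$ lies in both $A_i$, and it contains $a$ or $c$ by (2). By symmetry, assume $c\in A_1$.

By (1), $\delta(c)\subset A_1$, so $W_2\subset A_1$. All edges at $y$ belong to $P$, so $y$ has exactly two edges over some edge of $W_2$. By (O1), $A_1$ and $A_2$ therefore have the same edges at $b$. It follows that $W_1\subset A_2$, and then $\delta(a)\subset A_2$ by (1).

We now know that $\delta(c)\subset A_1$, that $\delta(a)\subset A_2$, and that the $A_i$ agree at $b$. So every $Z$-bridge with at least two attachments lies in both $A_i$, which proves the step.

**Step 4: two copies of a block.** By Step 2 and Menger's theorem, $B$ has paths from $b$ to $a$ and from $b$ to $c$ that share only $b$. By (2), their first edges lie on a common cycle, and hence in a 2-connected block $K$.

For $w\in V_K$, let $D_w$ be the component of $B-E_K$ containing $w$. Define $a^*,c^*\in V_K$ by $a\in D_{a^*}$ and $c\in D_{c^*}$. The two paths show that $a^*,b,c^*$ are distinct. Every edge of $K$ lies on a $b$–$a^*$ path in $K$, which extends to a $b$–$a$ path. So $K\subset A_1\cap A_2$ by Step 3.

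The vertex $y$ has no edge over $D_b$. Otherwise it would have two edges over the same edge of $D_b$, and their other ends would violate (2).

Discard the part of $P_1$ over $D_{a^*}-a^*$ and the part of $P_2$ over $D_{c^*}-c^*$, and extend the outside path through the discarded parts. Rename $a^*,c^*$ as $a,c$, and the new terminals as $x,z$. By (1), we obtain a 2-piece $P=P_1\cup P_2$ with
$$A_1=K\cup\bigcup_{w\ne a,b}D_w,\qquad A_2=K\cup\bigcup_{w\ne b,c}D_w.$$
Let $K^i\subset P_i$ be the copies of $K$, and let $a'\in K^2$ lie over $a$. Let $Q$ be the subgraph formed by the edges outside $P$, and let $R$ be an $x$–$z$ path in $Q$.

**Step 5: $a,b,c$ are cut vertices of $B$.** Suppose $D_b$ is a single vertex. Contract $R$, together with a $z$–$a'$ path in $K^2-y$, into $x$. Then $P_1$ and the copy of $D_a$ at $a'$ form $B$. So $B$ is a proper minor of $F$, contrary to minimality.

Suppose $D_c$ is a single vertex. Then $[P]$ is the indicator of $E_{D_a}$. Contract an $x$–$a'$ path in $K^1\cup(K^2-z)$. Delete the rest of $P$, except for $z$ and the copy of $D_a$. This replaces $P$ by a copy of $D_a$ attached at $x$, so (O2) is preserved. Both $d_F(x,\cdot)$ and $d_F(z,\cdot)$ change by the constant 1, so (O1) is preserved. This again contradicts minimality. The case of $D_a$ is symmetric.

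**Step 6: $\mathsf{Sun}$ is a minor of $F$.** The image of $R$ is a walk from $a$ to $c$, so it uses an edge of $K$. Let $st$ be the first edge of $R$ over $K$. Then $\varphi(s)=a$.

Either $s\notin P$, or $s=x$ and $P$ has exactly one edge at $s$ over each edge of $\delta(a)\cap E_K$. In both cases $d_Q(s,\cdot)$ is constant on $\delta(a)\cap E_K$. This set has at least two elements, so $Q$ has a second edge $st'$ over $K$.

By Lemma C.4(2), a path joins $t$ to $t'$ in $F-\varphi^{-1}(a)$. It avoids $x$, so it cannot use an edge of $P$. Hence $st$ lies on a cycle of $Q$, and $Q$ is thick between $x$ and $z$. Lemma C.3 applies to $K^1$, $K^2$ and $Q$.

Steps 5 and 6 prove Theorem 3.4. ∎

## D The Five Original Models

### D.1 Proof of Proposition 3.5

The descriptions of $\mathcal F^{\mathsf{MP}}$ and $\mathcal F^{\mathsf F}$ are standard. The excluded minors of apex forests are $K_4$, $\mathsf{Sun}$ and $2K_3$ (Dinneen et al., 2001). A connected graph has a $2K_3$ minor iff it has a $\mathsf{Db}$ minor, which gives $\mathcal F^{\mathsf{Sub}}$.

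The class $\mathrm{Ex}(K_4,\mathsf{Sun})$ is known from work on Colin de Verdière's *largeur d'arborescence* (see Kotlov, 2000). We check directly that it equals $\mathcal F^{\mathsf L}$.

Suppose $F$ has an alternating decomposition. Each minor inherits a decomposition on the same tree with no larger bags, which excludes $K_4$. For $\mathsf{Sun}$, the central triangle fills the bag of an odd node. That node has two neighbors, so bags of two outer triangles lie in the same direction from it. The neighbor in that direction must then contain all three central vertices, which is impossible.

Conversely, let $F\in\mathrm{Ex}(K_4,\mathsf{Sun})$ be 2-connected. Let $P$ be a 2-piece with terminals $x,z$ such that $F-E_P$ is thick between them. We show by induction that $P$ has an alternating decomposition with root bag $\{x,z\}$.

- For an edge this is clear.
- If $P$ has several $\{x,z\}$-bridges, decompose each and identify the roots.
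- Otherwise, as in Lemma C.2, $P$ is a chain of at least two blocks. By Lemma C.3, at most one of them contains a cycle. So an end block is an edge, say $xy$. Place the bags $\{x,z\}$ and $\{x,y,z\}$ above a decomposition of $P-x$.

If $F$ is not a cycle, it contains a theta subgraph. Since $F$ has no $K_4$ minor, the three paths of the theta lie in different bridges of its two branch vertices. The induction applies to every such bridge, and we identify the roots. Cycles and edges have obvious alternating decompositions.

For general $F$, first add edges between components to make it connected, without creating cycles. The decompositions above can be rerooted at any even node, and every vertex occurs in an even bag. Two blocks at a cut vertex $v$ can thus be linked by the bags $\{v,y\},\{v,y,y'\},\{v,y'\}$.

The first three families satisfy (i), and the fourth satisfies (ii). ∎

### D.2 Proof of Theorem 3.6

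The values of $3\sum_v2^{\deg(v)-1}$ for $K_3$, $K_4$, $\mathsf{Db}$ and $\mathsf{Sun}$ are $18$, $48$, $48$ and $90$. So Theorem 3.3 covers four models. It remains to treat Local 2-FGNN, whose equivalence we denote by $\equiv$.

Let $G[K_3]$ have vertex set $V_G\times[3]$, with $(u,i)$ adjacent to $(v,j)$ iff $uv\in E_G$, or $u=v$ and $i\ne j$. Let $\vee$ denote the join.

**Lemma D.1.** *If $G\equiv H$, then $G[K_3]\vee K_q\equiv H[K_3]\vee K_q$.*

*Proof.* By Zhang et al. (2024, Appendix C.1), $\equiv$ is unchanged if the update uses closed neighborhoods and also hashes the row and column multisets of $(u,v)$. Call a coloring $\kappa$ of $V_G^2\sqcup V_H^2$ *stable* if it refines the isomorphism type and determines these three multisets. Then $G\equiv H$ iff some stable coloring has equal diagonal multisets on $G$ and $H$. In a stable coloring, $\kappa(u,v)$ determines $\kappa(u,u)$ and $\kappa(v,v)$.

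For the product, color $((u,i),(v,j))$ by $(\kappa(u,v),i,j)$. Closed neighborhoods have the form $N[u]\times[3]$, so this coloring is stable.

Now add one universal vertex $\infty$. Color $(u,\infty)$ by $(\rightarrow,\kappa(u,u))$ and $(\infty,u)$ by $(\leftarrow,\kappa(u,u))$, and give $(\infty,\infty)$ a new color. Each multiset of an old pair gains one element, determined by its color. The multisets of a new pair are determined by the row or column multiset of $u$ and the common diagonal multiset. So the coloring is stable. Repeat this $q$ times. ∎

Graphs without a $K_4$ minor are well-quasi-ordered by *induced minors*, that is, by vertex deletion and edge contraction (Thomas, 1985). A $K_4$ minor is always an induced minor. Hence there is a finite set $\mathcal B\ni K_4$ of connected graphs outside $\mathcal F^{\mathsf{LF}}$ such that every graph outside $\mathcal F^{\mathsf{LF}}$ has an induced minor in $\mathcal B$.

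For each $B\in\mathcal B$, fix a counterexample $G,H$. Using the categorical product, put
$$Y_0=(G\times G)\sqcup(H\times H),\qquad Y_1=(G\times H)\sqcup(G\times H).$$
This is the square of $G-H$ in the ring studied by van Dobben de Bruyn et al. (2026). For connected $C$,
$$\hom(C,Y_0)-\hom(C,Y_1)=(\hom(C,G)-\hom(C,H))^2.$$
Thus $Y_0\equiv Y_1$. Moreover, $\hom(C,Y_0)\ge\hom(C,Y_1)$ for every graph $C$, and the inequality is strict for $C=B$.

Sort the homomorphisms $F\to Y_i[K_3]\vee K_q$ by the set $U$ mapped into $Y_i[K_3]$, and by the components of the preimages of the sets $\{y\}\times[3]$. This gives
$$\hom(F,Y_i[K_3]\vee K_q)=\sum_{U,\mathcal R}\hom(F-U,K_q)\,\hom(F[U]/\mathcal R,Y_i)\prod_{R\in\mathcal R}\hom(F[R],K_3),$$
where $\mathcal R$ ranges over the partitions of $U$ into connected sets. Each term for $i=0$ is at least the corresponding term for $i=1$.

Given $F\notin\mathcal F^{\mathsf{LF}}$, choose $U$ minimal such that $F[U]/\mathcal R\cong B$ for some $\mathcal R$ and some $B\in\mathcal B$. Each part is a proper subset of $U$, so it has no $K_4$ minor and is 3-colorable. For the pair belonging to $B$ and for $q=\mathrm{chr}(F)$, this term is strictly larger when $i=0$.

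By Lemma D.1, we have a counterexample on $\mathrm{chr}(F)+3|V_{Y_0}|$ vertices. Taking the maximum over the finite set $\mathcal B$ gives $c_{\mathsf{LF}}$. ∎

## E Proof of Corollary 4.2

**Admissibility.** Both families are union-closed. Neither contains $K_4$ or $\mathsf{Sun}$, which are 2-connected and are not apex forests. The GSWL family is minor-closed because each block of a minor is a minor of a block.

For PSWL, all cycles of a block pass through its vertex nearest to the root. This property survives contracting or deleting an edge. When a cut edge is deleted, we root the detached part at its end of that edge. By Proposition 3.5, both families satisfy (i), so it remains to prove (a).

**From colors to functions.** We use the interpolation method of Dvořák (2010). Let $\mathcal A$ be the smallest algebra of functions $f_G(u,v)$ that contains $1$ and $\mathbb I[u=v]$ and is closed under
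$$(\mathsf Nf)(u,v)=\sum_{w\in N(v)}f(u,w),\qquad (\mathsf Ef)(u,v)=\begin{cases}f(v,v)&\text{for PSWL},\\ \sum_w f(w,v)&\text{for GSWL}.\end{cases}$$
Fix $G,H$. By induction on expressions, each member of $\mathcal A$ is a function of the stable color. By induction on iterations and Lagrange interpolation, each color indicator on $V_G^2\sqcup V_H^2$ agrees with a member of $\mathcal A$. A finite multiset of vectors is determined by its power sums. So the two representations agree iff all quantities
$$\sum_u\prod_{j=1}^m\sum_v f_j(u,v),\qquad m\ge0,\quad f_j\in\mathcal A,\tag{3}$$
agree. By linearity, we may assume that the $f_j$ are built without linear combinations.

**From functions to patterns.** By induction, such a function is zero or counts homomorphisms from a graph with roots $u,v$, which may coincide. This graph has a core that contains the roots and in which every cycle passes through $u$. Members of the claimed family are attached to the core at single vertices. For PSWL they are connected and rooted at the attaching vertex. For GSWL they may also form separate components.

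Indeed, products glue cores at the roots, and $\mathsf N$ adds a new leaf as the root $v$. The operation $\mathsf E$ turns the whole graph into an attachment at $v$, after identifying the roots (PSWL) or unrooting $u$ (GSWL). Finally, (3) glues cores at $u$. So (3) is zero or is the count of a member of the family.

**From patterns to functions.** Let $F$ be a connected member with root $r$, where $r$ is arbitrary for GSWL. Let $g(v)$ count the homomorphisms sending $r$ to $v$. We show that $g\in\mathcal A$ by induction on the number of blocks. A single vertex gives $g=1$, and a cut vertex $r$ gives a product.

Otherwise, $r$ lies in one block $K$. Choose $s$ such that $K-s$ is a tree, with $s=r$ for PSWL. Split $s$ into one leaf per incident edge. Root the resulting tree at $r$, or at one copy of $s$ if $s=r$.

Evaluate this tree using $\mathsf N$ and products. Insert the factor $\mathbb I[u=v]$ at every copy of $s$. Insert the function of each part hanging from $K$ once, at its attaching vertex or at one copy of it. Applying $\mathsf E$ to the result gives $g$.

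Hence $\hom(F,G)=\sum_u\sum_v\mathbb I[u=v]\,g(v)$ has the form (3). Counts of disconnected members are products of such counts. This proves (a), and Theorem 3.3(2) gives (b). ∎
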